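\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\hfill $\Box$}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\Dist}{\operatorname{Dist}}

\begin{document}

\title{Fault-Tolerant Distributed Optimization:\\ Optimal Weights with Arbitrary Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\ January 2027
\end{center}

\centerline{\bf Abstract}

We consider constrained scalar convex optimization over a directed network of $n$ agents, up to $f$ of which are Byzantine. The non-faulty agents must agree on a minimizer of a convex combination of their own cost functions in which at least $\gamma$ weights are at least $\beta$. Su and Vaidya showed that $\gamma$ can equal the smallest size of a source component of a reduced graph, with a weight $\beta$ that is doubly exponentially small in $n$.

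Under the same hypothesis we achieve $\beta=1/(2\gamma-4)$ for $\gamma\ge6$, and $\beta=1/(2\gamma-1)$ for $2\le\gamma\le5$. The algorithm is anonymous, keeps a constant number of scalars, and needs no knowledge of the graph or of $\gamma$. Given bounds on $n$ and on the search interval, it converges to a single point at a geometric rate. The weight $1/(2\gamma-4)$ is exactly optimal for deterministic anonymous algorithms, for every $f\ge1$ and $\gamma\ge\max\{6,f+1\}$. For agents that have identifiers and know the topology, we determine the largest achievable $\gamma$ on every directed network and for every set of faulty agents.

\section{Introduction}

In multi-agent optimization, each agent holds a convex cost function, and the agents look for a minimizer of the average cost by exchanging messages with their neighbors. When some agents are Byzantine, not even the average of the non-faulty costs can be minimized \cite{SV1}. Su and Vaidya therefore proposed to minimize a convex combination of the non-faulty costs and to grade it by two parameters: at least $\gamma$ of its weights should be at least $\beta$. In a learning task, $\gamma$ counts the untampered data sets that shape the output, and $\beta$ is the share guaranteed to each of them. Clearly $\beta\le1/\gamma$.

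Two guarantees for arbitrary directed networks are given in \cite{SV4}. In the first \cite[Theorem 2]{SV4}, $\gamma$ is the smallest size of a source component of a reduced graph, and
\begin{align}\label{old1}
\beta=\bigl(2(d_{\max}+1-2f)\bigr)^{-\tau m}.
\end{align}
Here $m$ is the number of non-faulty agents, $d_{\max}$ is the largest in-degree, and $\tau\ge2^m$ is the number of reduced graphs. In the second \cite[Theorem 4]{SV4},
\begin{align}\label{old2}
\tilde\gamma=\min_i\,(d_i^-+1-\phi_i-f),\qquad
\tilde\beta=\min\Bigl\{\frac1{2\max_i(d_i^-+1-\phi_i-f)},\ \frac1m\Bigr\},
\end{align}
where $i$ ranges over the non-faulty agents, $d_i^-$ is the in-degree of $i$, and $\phi_i$ is the number of its faulty incoming neighbors. The first guarantee gives a negligible weight to many agents. The second gives a useful weight, but only to as many agents as one neighborhood holds. The closing question of \cite{SV4} is whether the two analyses can be combined to improve $\gamma$.

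\paragraph{\bf Contribution:} We prove three results.
\begin{enumerate}
\item Under the hypothesis of \cite[Theorem 2]{SV4} and with the same $\gamma$, the weight (\ref{old1}) can be replaced by
\begin{align}\label{beta}
\beta_\gamma=\begin{cases}1/(2\gamma-4),&\gamma\ge6,\\ 1/(2\gamma-1),&2\le\gamma\le5.\end{cases}
\end{align}
One anonymous algorithm does this for all $\gamma$ at once, and so it improves on both (\ref{old1}) and (\ref{old2}). The costs need not be smooth or Lipschitz. Given a bound $\bar n\ge n$ and the length $R$ of a search interval, the estimates are within $\epsilon$ of a common valid limit after $O(\bar n\log(R/\epsilon))$ rounds (Theorem~\ref{main}).
\item For all $f\ge1$ and $\gamma\ge\max\{6,f+1\}$, no anonymous algorithm can guarantee a weight above $1/(2\gamma-4)$ under this hypothesis, even with unlimited memory and message size (Theorem~\ref{lower}).
\item With identifiers and a known topology, the largest achievable $\gamma$ equals an explicit cut parameter of the graph and the faulty set (Theorems~\ref{relaythm} and~\ref{converse}). It can be $m-f$ on networks whose smallest source component has at most $3f+1$ agents. This determines how far $\gamma$ can be improved.
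\end{enumerate}

\subsection{Problem Formulation}

The agents $\calV=\{1,\dots,n\}$ communicate in synchronous rounds along the edges of a directed graph $G(\calV,\calE)$ without self-loops. We write $N_i^-$ for the set of incoming neighbors of agent $i$. A bound $f$ with $1\le f<n$ is known. An unknown set $\calF$ of at most $f$ agents is Byzantine: these agents may collude and may send arbitrary, different messages on different edges. Let $\calN=\calV-\calF$ and $m=|\calN|$.

The constraint set $\calX\subseteq\reals$ is a nonempty closed interval. We call $h:\calX\to\reals$ {\em admissible} if it is convex and continuous, has a subgradient at each point of $\calX$, and has a nonempty compact set of minimizers. This includes the functions admitted in \cite{SV4}. Each agent $i$ holds an admissible cost $h_i$ and an initial estimate $x_i[0]\in\calX$. Define the sets of valid weights and valid outputs by
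\begin{align*}
W(\beta,\gamma)&=\Bigl\{\alpha\in\reals_{\ge0}^{\calN}:\ \sum_{i\in\calN}\alpha_i=1,\ \ |\{i:\alpha_i\ge\beta\}|\ge\gamma\Bigr\},\\
Y(\beta,\gamma)&=\bigcup_{\alpha\in W(\beta,\gamma)}\arg\min_{x\in\calX}p_\alpha(x),\qquad\text{where }p_\alpha=\sum_{i\in\calN}\alpha_ih_i .
\end{align*}
An algorithm {\em achieves} $(\beta,\gamma)$ on $G$ with faulty set $\calF$ if, for all admissible costs, all initial estimates and all behaviors of $\calF$, the estimates satisfy
\[
|x_i[t]-x_j[t]|\to0\quad\text{and}\quad\Dist\bigl(x_i[t],Y(\beta,\gamma)\bigr)\to0\qquad\text{for all }i,j\in\calN .
\]
Here $\Dist$ is the distance from a point to a set. This is the sense in which Problem~2 of \cite{SV4} is solved there. It does not require the estimates to converge.

An algorithm is {\em anonymous} if all agents run the same deterministic program and, in each round, a non-faulty agent sends the same message on all its outgoing edges. The initial state of an agent may depend on its cost, its initial estimate, its in-degree and its out-degree. An agent tells its incoming edges apart by fixed local port numbers, and the algorithm must work for every numbering. Memory and message size are unrestricted. Both Byzantine-tolerant algorithms of \cite{SV4} are anonymous.

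\subsection{Related Work}

On complete graphs, Su and Vaidya proved that $\gamma\le m-f$. They attained this value with $\beta=\max\{\frac1n,\frac1{2(m-f)}\}$ using Byzantine broadcast \cite{SV1}, and with $\beta=\frac1{2(m-f)}$ using an iterative algorithm \cite{SV3}. A journal account of their approach is \cite{SVTAC}. To our knowledge, (\ref{old1}) and (\ref{old2}) are still the best published $(\beta,\gamma)$ guarantees for arbitrary directed networks. Sundaram and Gharesifard \cite{SG} prove convergence to the convex hull of the non-faulty minimizers. Later work, much of it in higher dimension, assumes exact or approximate redundancy among the costs \cite{LGV,ZLVL}, or proves convergence to a ball around the optimum \cite{KS}. Those results do not bound the weights.

We use several known ideas. Reduced graphs come from \cite{VTL}, and Lemma~\ref{iso} is the standard translation between them and robustness conditions \cite{LZKS,VTL}. Accepting a value once $f+1$ neighbors support it is the rule of certified propagation \cite{Koo}. Step~3 of our algorithm is a Byzantine version of the amortized midpoint rule of Charron-Bost, F\"ugger and Nowak \cite{CFN}. The midpoint of two extreme gradients is used within a single neighborhood in \cite{SV3,SV4}, and normalized subgradient steps of geometrically decreasing length are classical \cite{Goffin}. Theorem~\ref{lower} uses the symmetry method for anonymous networks \cite{Angluin,BV}; Hendrickx and Tsitsiklis \cite{HT} proved related limitations for fault-free averaging. Section~\ref{sec:known} builds on relaying along paths \cite{Dolev}, on reach sets \cite{STV}, and on the graph condition and indistinguishability argument of Tseng and Vaidya \cite{TV}.

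The main new ingredients are a rule that propagates the {\em second} largest non-faulty value without identifiers, a combination of four propagated gradients that is valid for every $\gamma$, and a network that matches the resulting weight exactly.

\subsection{Preliminaries}

For $v\in\reals^{\calN}$, let $v_{(1)}\le\dots\le v_{(m)}$ be its sorted entries. For a finite multiset, $\Top_k$ denotes its $k$-th largest element, or $-\infty$ if it has fewer than $k$ elements. The projection $P_\calX$ onto $\calX$ is non-decreasing and non-expansive. Part (a) of the next lemma is a version of \cite[Lemma 3]{SV4} for our range of $\beta$.

\begin{lemma}\label{Y}
Let $1\le\gamma\le m$ and $0<\beta\le1/(\gamma+1)$. Write $W=W(\beta,\gamma)$ and $Y=Y(\beta,\gamma)$.
\begin{itemize}
\item[(a)] $Y$ is a nonempty compact interval $[y^-,y^+]$.
\item[(b)] Let $x_i\in\calX$ and $g_i\in\partial h_i(x_i)$ for $i\in\calN$, and let $\alpha\in W$. If $\min_ix_i>y^+$, then $\iprod\alpha g>0$. If $\max_ix_i<y^-$, then $\iprod\alpha g<0$.
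\end{itemize}
\end{lemma}
\begin{proof}
(a) For $I\subseteq\calN$ with $|I|=\gamma$, let $W_I$ be the set of probability vectors that are at least $\beta$ on $I$. Each $W_I$ is nonempty, compact and convex, and $W_I\cap W_J\ne\emptyset$ whenever $|I\cup J|=\gamma+1$. Hence $W=\bigcup_IW_I$ is compact and connected.

Let $K$ be the convex hull of all minimizers of the non-faulty costs. It is compact, and each $h_i$ is strictly larger at a point of $\calX-K$ than at the nearest point of $K$. So every $p_\alpha$ attains its minimum, and $\emptyset\ne Y\subseteq K$. Since $W$ is compact and $p_\alpha(x)$ is continuous in $(\alpha,x)$, the set $Y$ is closed.

Suppose $y<z<y'$, where $y$ minimizes $p_\alpha$, $y'$ minimizes $p_{\alpha'}$, and $\alpha,\alpha'\in W$. Choose $\xi_i\in\partial h_i(z)$. The subgradient inequality gives $\iprod{\alpha}{\xi}\ge0\ge\iprod{\alpha'}{\xi}$. By connectedness, $\iprod{\alpha''}{\xi}=0$ for some $\alpha''\in W$. Then $z$ minimizes $p_{\alpha''}$, so $Y$ is convex.

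(b) Choose $z$ with $y^+<z<\min_ix_i$, and choose $\xi_i\in\partial h_i(z)$. A minimizer $y$ of $p_\alpha$ satisfies $y<z$ and $0>p_\alpha(y)-p_\alpha(z)\ge\iprod\alpha\xi(y-z)$. Thus $\iprod\alpha\xi>0$. Subgradients are monotone, so $g_i\ge\xi_i$ for all $i$, and $\iprod\alpha g>0$. The other case is symmetric. \eproof
\end{proof}

\section{Byzantine Fault Tolerance with Anonymous Agents}

We first recall the graph condition of \cite{SV4} and put it in the form used in our proofs.

\begin{definition}\cite{SV4,VTL}
A {\em reduced graph} results from $G$ by deleting the agents of $\calF$ and then at most $f$ further incoming edges at each remaining agent. Its {\em source component} is the set of agents that reach all of $\calN$ in it.
\end{definition}

\begin{assumption}\label{a1}
The source component of every reduced graph has at least $\gamma$ agents, where $\gamma\ge2$.
\end{assumption}
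In \cite[Theorem 2]{SV4} this is assumed with $\gamma\ge f+1$.

\begin{definition}
A nonempty set $S\subseteq\calN$ is {\em isolable} if each agent of $S$ has at most $f$ incoming neighbors in $\calN-S$.
\end{definition}

\begin{lemma}\label{iso}
Assumption~\ref{a1} holds if and only if every isolable set has at least $\gamma$ agents and every two isolable sets intersect.
\end{lemma}
\begin{proof}
If $S$ is isolable, deleting the edges from $\calN-S$ into $S$ gives a reduced graph whose source component lies in $S$. Doing this for two disjoint isolable sets at once gives a reduced graph with an empty source component. This proves necessity.

Conversely, in a reduced graph, a strongly connected component with no entering edge is isolable. So there is exactly one such component. It reaches every agent and has at least $\gamma$ members. \eproof
\end{proof}

In particular, no singleton is isolable under Assumption~\ref{a1}. Hence every non-faulty agent has at least $f+1$ non-faulty incoming neighbors.

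\subsection{Exchange Certified Extreme Gradients}

The weight (\ref{old1}) is small because the influence of a gradient is diluted at every hop. Order statistics can be passed on without dilution. In the following procedure, $u_i$ is a certified lower bound on the largest non-faulty input, and $w_i$ is a certified lower bound on the second largest.

\medskip\hrule\smallskip
\noindent{\bf Procedure Flood} of length $T\ge1$, for agent $i$ with input $v_i$
\smallskip\hrule\smallskip
\noindent Set $u_i[0]=v_i$ and $w_i[0]=-\infty$. In round $r=1,\dots,T$:
\begin{enumerate}
\item {\em Transmit step:} Send $(v_i,u_i[r-1],w_i[r-1])$ on all outgoing edges.
\item {\em Receive step:} Let $(\hat v_j,\hat u_j,\hat w_j)\in\reals^2\times(\reals\cup\{-\infty\})$ be the triple received from $j\in N_i^-$. A missing or malformed triple is read as $(0,0,0)$.
\item {\em Update step:} With all multisets indexed by $j\in N_i^-$, set
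\begin{align}
u_i[r]&=\max\bigl\{u_i[r-1],\ \Top_{f+1}\{\hat u_j\}\bigr\},\label{urule}\\
w_i[r]&=\max\bigl\{w_i[r-1],\ \Top_{f+1}\{\max(\hat w_j,\min(v_i,\hat v_j))\},\ \Top_{f+2}\{\max(\hat w_j,\hat v_j)\}\bigr\}.\label{wrule}
\end{align}
\end{enumerate}
Return $u_i(v)=u_i[T]$ and $w_i(v)=w_i[T]$.
\smallskip\hrule\medskip

The outputs also depend on the messages of the faulty agents. All statements below hold for every choice of those messages.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} for agent $i$ in iteration $t\ge0$, with stepsize $\lambda[t]>0$ and length $T[t]\ge1$
\smallskip\hrule\smallskip
\begin{description}
\item[Step 1:] Compute $g_i\in\partial h_i(x_i[t])$. Run Flood of length $T[t]$ on $g$ and on $-g$ in parallel, and set
\begin{align}\label{score}
s_i=\tfrac38\bigl(u_i(g)-u_i(-g)\bigr)+\tfrac18\bigl(w_i(g)-w_i(-g)\bigr).
\end{align}
\item[Step 2:] Set $z_i=P_\calX\bigl[x_i[t]-\lambda[t]\operatorname{sign}(s_i)\bigr]$.
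\item[Step 3:] Run Flood of length $T[t]$ on $z$ and on $-z$ in parallel, and set
\[
x_i[t+1]=\tfrac12\bigl(u_i(z)-u_i(-z)\bigr).
\]
\end{description}
\hrule\medskip

Algorithm 1 is anonymous. An iteration takes $2T[t]$ rounds and one subgradient evaluation per agent, and a message holds at most six numbers. Apart from the clock, only $x_i[t]$ is carried from one iteration to the next.

\begin{theorem}\label{main}
Suppose Assumption~\ref{a1} holds, and let $\beta_\gamma$ be given by (\ref{beta}).
\begin{itemize}
\item[(a)] If $T[t]\to\infty$, $\lambda[t]\to0$ and $\sum_t\lambda[t]=\infty$, then Algorithm 1 achieves $(\beta_\gamma,\gamma)$.
\item[(b)] Suppose some interval of length $R>0$ contains the initial estimates and all minimizers of the costs of the non-faulty agents. If $T[t]=\bar n\ge n$ and $\lambda[t]=\frac R3(\frac56)^t$, then in every execution there is a point $\tilde x\in Y(\beta_\gamma,\gamma)$ such that
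\[
|x_i[t]-\tilde x|\le3R\,(5/6)^t\qquad\text{for all }i\in\calN\text{ and }t\ge0 .
\]
\end{itemize}
\end{theorem}

In part (a) one may take $T[t]=t+1$ and $\lambda[t]=1/(t+1)$, which uses no knowledge of $n$, $\gamma$ or $G$. In part (b) one may take $R$ to be the length of $\calX$ when $\calX$ is bounded. The proof rests on the lemmas below, in which Assumption~\ref{a1} is in force.

\subsubsection{Properties of the Flooded Values}

We first show that the faulty agents cannot inflate the outputs.

\begin{lemma}\label{sound}
For every $T\ge1$ and $i\in\calN$, we have $v_i\le u_i(v)\le v_{(m)}$ and $-\infty<w_i(v)\le v_{(m-1)}$.
\end{lemma}
\begin{proof}
Both variables are non-decreasing in $r$, so $u_i(v)\ge v_i$. Since $i$ has $f+1$ non-faulty incoming neighbors, the second term of (\ref{wrule}) exceeds $-\infty$.

We prove the upper bounds by induction on $r$. Among any $f+1$ incoming neighbors of $i$ there is a non-faulty one, say $j$. For this $j$ we have $\hat u_j\le v_{(m)}$ and $\hat w_j\le v_{(m-1)}$ by induction, and $\min(v_i,v_j)\le v_{(m-1)}$ because $j\ne i$. This bounds the two $\Top_{f+1}$ terms. Among any $f+2$ incoming neighbors there are two non-faulty ones, and one of these has input at most $v_{(m-1)}$. This bounds the $\Top_{f+2}$ term. \eproof
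\end{proof}

The next lemma shows that the faulty agents cannot hold the outputs down either.

\begin{lemma}\label{complete}
Let $T\ge n$ and $i\in\calN$.
\begin{itemize}
\item[(a)] There is an isolable set $S$ with $v_j\le u_i(v)$ for all $j\in S$. In particular, $u_i(v)\ge v_{(\gamma)}$.
\item[(b)] $w_i(v)\ge v_{(\lceil\gamma/2\rceil)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The sets $S_r=\{j\in\calN:u_j[r]\le u_i[T]\}$, $0\le r\le T$, contain $i$ and form a decreasing chain. Since $T\ge n$, we have $S_r=S_{r+1}$ for some $r<T$. An agent of $S_r$ with $f+1$ incoming neighbors in $\calN-S_r$ would lie outside $S_{r+1}$, by (\ref{urule}). So $S_r$ is isolable. It is contained in $S_0$, and it has at least $\gamma$ agents by Lemma~\ref{iso}.

(b) Let $\theta=v_{(\lceil\gamma/2\rceil)}$. Call $j\in\calN$ {\em low} if $v_j<\theta$, and {\em high} otherwise. At most $\lceil\gamma/2\rceil-1$ agents are low. Suppose that $w_i[T]<\theta$. The sets $\{j\in\calN:w_j[r]<\theta\}$ then contain $i$ and form a decreasing chain. As in (a), they equal the same set $S$ at two consecutive times $r$ and $r+1$.

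For $j\in S$, let $O_j=N_j^-\cap(\calN-S)$, and let $H_j$ be the set of high agents in $N_j^-\cap S$. In round $r+1$, agent $j$ receives $\hat w\ge\theta$ from each agent of $O_j$ and $\hat v\ge\theta$ from each agent of $H_j$. Since $w_j[r+1]<\theta$, rule (\ref{wrule}) gives
\begin{align}
|O_j|+|H_j|&\le f&&\text{if $j$ is high},\label{high}\\
|O_j|\le f\quad\text{and}\quad|O_j|+|H_j|&\le f+1&&\text{if $j$ is low}.\label{low}
\end{align}

We now find a small isolable set $S'\subseteq S$. If $S$ has no low agent, let $S'$ consist of any one agent of $S$. Otherwise, let $S'$ consist of all low agents $j\in S$, together with one member of $H_j$ for each such $j$ with $H_j\neq\emptyset$.

In both cases $S'$ contains every low agent of $S$. So the incoming neighbors of an agent $j\in S'$ that lie in $\calN-S'$ all belong to $O_j\cup H_j$. If $j$ is high, there are at most $f$ of them by (\ref{high}). If $j$ is low and $H_j=\emptyset$, there are at most $f$ by (\ref{low}). If $j$ is low and $H_j\ne\emptyset$, then a member of $H_j$ lies in $S'$, and (\ref{low}) again leaves at most $f$. Thus $S'$ is isolable. But
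\[
|S'|\le\max\{1,\ 2(\lceil\gamma/2\rceil-1)\}<\gamma,
\]
which contradicts Lemma~\ref{iso}. \eproof
\end{proof}

\subsubsection{Convergence Analysis of Algorithm 1}

Write $W=W(\beta_\gamma,\gamma)$ and $Y=Y(\beta_\gamma,\gamma)$. Since $\beta_\gamma\le1/(\gamma+1)$, Lemma~\ref{Y} applies, and $Y=[y^-,y^+]$. The analysis uses two properties of an iteration.
\begin{description}
\item[(P1)] For each $i\in\calN$ there are $\alpha,\alpha'\in W$ with $\iprod\alpha g\le s_i\le\iprod{\alpha'}g$.
\item[(P2)] The values $x_i[t+1]$, $i\in\calN$, lie in a subinterval of $[z_{(1)},z_{(m)}]$ of half its length.
\end{description}

\begin{lemma}\label{P1}
If $T[t]\ge n$, then (P1) holds in iteration $t$.
\end{lemma}
\begin{proof}
Replacing $g$ by $-g$ negates (\ref{score}), so it is enough to find $\alpha$. Let $c=\lceil\gamma/2\rceil$. Lemma~\ref{sound}, applied to $-g$, gives $-u_i(-g)\ge g_{(1)}$ and $-w_i(-g)\ge g_{(2)}$. Together with Lemma~\ref{complete}, this yields
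\[
s_i\ \ge\ \frac{3g_{(1)}+g_{(2)}+g_{(c)}+3g_{(\gamma)}}8
\ =\ g_{(1)}+\sum_{k=2}^\gamma a_k\bigl(g_{(k)}-g_{(k-1)}\bigr),
\]
where $a_k=\frac18\bigl(3+{\bf 1}\{k=2\}+{\bf 1}\{k\le c\}\bigr)$.

Let $\alpha$ put weight $\beta_\gamma$ on each of the agents holding $g_{(2)},\dots,g_{(\gamma)}$, and weight $1-(\gamma-1)\beta_\gamma\ge\beta_\gamma$ on the agent holding $g_{(1)}$. Then $\alpha\in W$, and
\[
\iprod\alpha g=g_{(1)}+\sum_{k=2}^\gamma b_k\bigl(g_{(k)}-g_{(k-1)}\bigr),\qquad b_k=(\gamma-k+1)\beta_\gamma .
\]
It remains to check that $b_k\le a_k$ for all $k$.

\paragraph{Case 1 ($\gamma\ge6$):} Here $c\ge3$, and
\[
b_2=\frac{\gamma-1}{2\gamma-4}\le\frac58,\qquad
b_k\le\frac{\gamma-2}{2\gamma-4}=\frac12\ \ (3\le k\le c),\qquad
b_k\le\frac{\gamma/2}{2\gamma-4}\le\frac38\ \ (k>c).
\]
The three right-hand sides are the corresponding values of $a_k$.

\paragraph{Case 2 ($2\le\gamma\le5$):} Here $b_2=\frac{\gamma-1}{2\gamma-1}<\frac12\le a_2$, and $b_k\le\frac{\gamma-2}{2\gamma-1}\le\frac13<a_k$ for $k\ge3$. \eproof
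\end{proof}

\begin{lemma}\label{P2}
In every iteration, $x_i[t+1]\in[z_{(1)},z_{(m)}]\subseteq\calX$ for all $i\in\calN$. If $T[t]\ge n$, then (P2) holds.
\end{lemma}
\begin{proof}
Write $u_i=u_i(z)$ and $\ell_i=-u_i(-z)$. By Lemma~\ref{sound}, both lie in $[z_{(1)},z_{(m)}]$, and so does their midpoint $x_i[t+1]$.

Let $T[t]\ge n$ and $i,j\in\calN$. By Lemma~\ref{complete}(a), $z\ge\ell_i$ on one isolable set and $z\le u_j$ on another. The two sets intersect, so $\ell_i\le u_j$. Thus $\zeta=\max_i\ell_i$ satisfies $\ell_i\le\zeta\le u_i$ for all $i\in\calN$, and
\[
\tfrac12(z_{(1)}+\zeta)\le x_i[t+1]\le\tfrac12(\zeta+z_{(m)}).
\]
This is (P2). \eproof
\end{proof}

Let $\underline x[t]$ and $\overline x[t]$ be the smallest and largest non-faulty estimates. Put $\Delta[t]=\overline x[t]-\underline x[t]$ and $e[t]=\max_{i\in\calN}\Dist(x_i[t],Y)$.

\begin{lemma}\label{rec}
If (P1) and (P2) hold in iteration $t$, then
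\begin{align}
\underline x[t]-\lambda[t]&\le\underline x[t+1]\le\overline x[t+1]\le\overline x[t]+\lambda[t],\label{r1}\\
\Delta[t+1]&\le\tfrac12\Delta[t]+\lambda[t],\label{r2}\\
e[t+1]&\le\max\{e[t]-\lambda[t],\ \Delta[t]+\lambda[t]\}.\label{r3}
\end{align}
\end{lemma}
\begin{proof}
Since $x_i[t]\in\calX$, non-expansiveness gives $|z_i-x_i[t]|\le\lambda[t]$. With (P2), this proves (\ref{r1}) and (\ref{r2}).

For (\ref{r3}), by (P2) and symmetry it suffices to bound each $z_i-y^+$ by the right-hand side, which is positive. If $\underline x[t]\le y^+$, then $z_i-y^+\le\Delta[t]+\lambda[t]$. If $\underline x[t]>y^+$, then $s_i>0$ by (P1) and Lemma~\ref{Y}(b). Since $[y^+,x_i[t]]\subseteq\calX$, we then have
\[
z_i=P_\calX\bigl[x_i[t]-\lambda[t]\bigr]\le\max\{x_i[t]-\lambda[t],\,y^+\}.
\]
Hence $z_i-y^+\le\max\{e[t]-\lambda[t],0\}$. \eproof
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
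(a) For all large $t$ we have $T[t]\ge n$, so Lemma~\ref{rec} applies. From (\ref{r2}) and $\lambda[t]\to0$ we get $\Delta[t]\to0$. Fix $\epsilon>0$. For all large $t$, (\ref{r3}) gives $e[t+1]\le\max\{e[t]-\lambda[t],\epsilon\}$. Since $\sum_t\lambda[t]=\infty$, the sequence $e[t]$ eventually drops to at most $\epsilon$ and stays there. Hence $e[t]\to0$.

(b) Now Lemma~\ref{rec} applies for all $t$. We claim that $\Delta[t]\le3\lambda[t]$ and $e[t]\le6\lambda[t]$. This holds at $t=0$, because $3\lambda[0]=R$ and $Y$ lies in the convex hull of the non-faulty minimizers. If it holds at $t$, then
\[
\Delta[t+1]\le\tfrac52\lambda[t]=3\lambda[t+1],\qquad e[t+1]\le\max\{5\lambda[t],4\lambda[t]\}=6\lambda[t+1].
\]
The intervals $\bigl[\underline x[t]-6\lambda[t],\ \overline x[t]+6\lambda[t]\bigr]$ are nested, by (\ref{r1}) and $\lambda[t]+6\lambda[t+1]=6\lambda[t]$. Their lengths tend to zero. Their common point $\tilde x$ satisfies
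\[
|x_i[t]-\tilde x|\le\Delta[t]+6\lambda[t]\le9\lambda[t]=3R(5/6)^t .
\]
Finally $\tilde x\in Y$, since $e[t]\to0$ and $Y$ is closed. \eproof
\end{proof}

\begin{remark}
An isolable set that contains $i$ has at least $d_i^-+1-\phi_i-f$ agents. So if Assumption~\ref{a1} holds for some $\gamma$, it also holds for the value $\tilde\gamma\ge2$ in (\ref{old2}). The same execution therefore achieves $(\beta_{\tilde\gamma},\tilde\gamma)$, and $\beta_{\tilde\gamma}>1/(2\tilde\gamma)\ge\tilde\beta$.
\end{remark}

\begin{remark}
The bound $|\calF|\le f$ was used only in Lemma~\ref{sound}, and only within one neighborhood. Hence Theorem~\ref{main} also holds in the $f$-local model of \cite{LZKS,SG}, where each non-faulty agent has at most $f$ faulty incoming neighbors and their total number is unrestricted.
\end{remark}

\subsection{Optimality of the Weight}

Our impossibility proofs use $\calX=[-1,1]$, initial estimates $0$, and the two costs $h^\pm(x)=\frac12(x\mp1)^2$, with minimizers $\pm1$. These costs are also admissible in the sense of \cite{SV4}. A combination that puts total weight $a$ on $h^+$ has the unique minimizer $2a-1$.

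\begin{theorem}\label{lower}
Let $f\ge1$ and $\gamma\ge\max\{4,f+1\}$. There is a graph $G$ that satisfies Assumption~\ref{a1} for every faulty set of size at most $f$, and a faulty set for which no anonymous algorithm achieves $(\beta,\gamma)$ with $\beta>1/(2\gamma-4)$. This holds even if the common program is designed for $G$.
\end{theorem}
\begin{proof}
We construct the graph, verify Assumption~\ref{a1}, and exhibit two executions that cannot both be correct.

\paragraph{The graph.} Let $P$ and $Q$ be disjoint directed cycles with $2$ and $\gamma-2$ agents. Add edges from one fixed agent of $P$ to all of $Q$, and from one fixed agent of $Q$ to both agents of $P$. The set $C=P\cup Q$ is strongly connected. Each of its agents has exactly one incoming neighbor in its own cycle and one in the other cycle.

Add two sets of {\em hubs}, $A=\{a_1,\dots,a_f\}$ and $A'=\{a_1',\dots,a_f'\}$, and let $K=C\cup A\cup A'$. Join each hub in both directions to every other agent of $K$. Finally add {\em leaves}. A leaf has no outgoing edge, and its incoming neighbors are the $2f$ hubs and one agent of $C$. Attach leaves so that all agents of $C$ have the same out-degree. They all have in-degree $2f+2$.

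\paragraph{Assumption~\ref{a1}.} Let $|\calF|\le f$ and $K'=K-\calF$, so that $|K'|\ge\gamma+f\ge2f+1$. We claim that every isolable set $S$ misses at most $f$ agents of $K'$.

A leaf has at least $f+1$ incoming neighbors in $K'$, so $S$ meets $K'$. If $S$ contains a hub, the claim follows from the definition of an isolable set. Otherwise $S$ contains an agent $j\in C$, and all non-faulty hubs are incoming neighbors of $j$ outside $S$. There are at least $f$ of them, so there are exactly $f$. Hence $\calF$ consists of $f$ hubs, and both incoming neighbors of $j$ in $C$ belong to $S$. Repeating this argument, strong connectivity gives $C\subseteq S$, and the claim follows.

Thus $|S\cap K'|\ge|K'|-f$. This number is at least $\gamma$ and exceeds $|K'|/2$, so Lemma~\ref{iso} applies.

\paragraph{Two executions.} At each agent of $C$, let port 1 come from its own cycle and port 2 from the other cycle. For $1\le k\le f$, let ports $2+k$ and $2+f+k$ come from $a_k$ and $a_k'$, respectively, at the agents of $P$. At the agents of $Q$, let them come from $a_k'$ and $a_k$, respectively.

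In both executions $E$ and $E'$, the faulty set is $A$. In $E$, the agents of $P$ hold $h^-$ and all other non-faulty agents hold $h^+$. In $E'$, the two costs are interchanged. We build the executions together, round by round. In $E$, agent $a_k$ sends on all its edges the message that $a_k'$ sends in the same round of $E'$. In $E'$, it sends the message that $a_k'$ sends in $E$.

Consider two classes of agents:
\[
\text{I}:\ P\text{ in }E\text{ and }Q\text{ in }E';\qquad\qquad\text{II}:\ Q\text{ in }E\text{ and }P\text{ in }E'.
\]
We claim that after every round all members of a class have the same state. Initially they have the same cost, estimate and degrees. Suppose the claim holds before some round. Every member of a class receives the common message of its own class on port 1, and that of the other class on port 2. Every member of class I receives on port $2+k$ the message of $a_k'$ in $E'$, and on port $2+f+k$ the message of $a_k'$ in $E$. Every member of class II receives the same two messages in the opposite order. So the claim holds after the round.

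A vector in $W(\beta,\gamma)$ puts weight at least $(\gamma-2)\beta$ outside $P$. Let $\delta=2(\gamma-2)\beta-1$, which is positive when $\beta>1/(2\gamma-4)$. Every point of $Y(\beta,\gamma)$ is at least $\delta$ in $E$, and at most $-\delta$ in $E'$. An agent of $P$ in $E$ and an agent of $Q$ in $E'$ produce the same sequence of estimates, and this sequence cannot approach both sets. \eproof
\end{proof}

Theorems~\ref{main} and~\ref{lower} together give the exact threshold.

\begin{corollary}
Let $f\ge1$ and $\gamma\ge\max\{6,f+1\}$. Some anonymous algorithm achieves $(\beta,\gamma)$ whenever Assumption~\ref{a1} holds if and only if $\beta\le1/(2\gamma-4)$.
\end{corollary}

The graph above also shows the size of the gain over (\ref{old2}). With $\calF=A$ we have $\tilde\gamma\le3$, however large $\gamma$ is.

\section{Byzantine Fault Tolerance with Known Topology}\label{sec:known}

In this section each agent knows $G$ and its own identifier. The limit on $\gamma$ is then set by the number of incoming neighbors of a whole set of agents.

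\begin{definition}
Let $B\subseteq\calV$ with $|B|\le f$. A nonempty set $S\subseteq\calV-B$ is {\em $B$-shielded} if at most $f$ agents outside $S\cup B$ have an edge into $S$. Let $\Gamma(B)$ be the smallest size of a $B$-shielded set.
\end{definition}

\begin{assumption}\label{a2}
For every $B\subseteq\calV$ with $|B|\le f$, every two $B$-shielded sets intersect.
\end{assumption}

Assumption~\ref{a2} restates the condition of Tseng and Vaidya \cite{TV} for Byzantine consensus in directed graphs. Every $\calF$-shielded set is isolable. So Assumption~\ref{a1} gives $\Gamma(\calF)\ge\gamma$, and it implies Assumption~\ref{a2} when it holds for all faulty sets.

\subsection{Exchange Gradients along Paths}

For $i\notin B$, let $R_i(B)$ be the set of agents, including $i$, that have a path to $i$ in $G-B$.

\medskip\hrule\smallskip
\noindent{\bf Procedure Relay} for agent $i$ with input $v_i$
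\smallskip\hrule\smallskip
\begin{enumerate}
\item For $n-1$ rounds, forward the inputs along all simple paths of $G$. Record one real value for each simple path ending at $i$, reading a missing or malformed value as $0$. The one-vertex path carries $v_i$.
\item Call $B\subseteq\calV-\{i\}$ {\em plausible} if $|B|\le f$ and, for each $j\in R_i(B)$, all simple paths from $j$ to $i$ that avoid $B$ carry the same value. Denote this value by $v_j^B$.
\item For plausible $B$ and $B'$, let $\mu_i(B,B')$ be the average of $v_j^B$ over $j\in R_i(B\cup B')$. With $B$ and $B'$ ranging over the plausible sets, return
\[
\sigma_i(v)=\min_B\max_{B'}\mu_i(B,B'),\qquad U_i(v)=\min_B\max_{j\in R_i(B)}v_j^B .
\]
\end{enumerate}
\hrule\medskip

{\bf Algorithm 2} is Algorithm 1 with Relay in place of Flood: Step~1 sets $s_i=\sigma_i(g)$, and Step~3 sets $x_i[t+1]=\frac12(U_i(z)-U_i(-z))$. An iteration takes $2(n-1)$ rounds. Its messages may be exponentially long.

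\begin{theorem}\label{relaythm}
Suppose Assumption~\ref{a2} holds. For every faulty set $\calF$, Algorithm 2 satisfies both conclusions of Theorem~\ref{main}, for the respective stepsizes, with $(\beta_\gamma,\gamma)$ replaced by
\[
\Bigl(\frac1{\Gamma(\calF)+1},\ \Gamma(\calF)\Bigr).
\]
\end{theorem}
\begin{proof}
Write $\Gamma=\Gamma(\calF)$. The set $\calN$ is $\calF$-shielded, so $\Gamma\le m$ and Lemma~\ref{Y} applies. Lemma~\ref{rec} and the proof of Theorem~\ref{main} use nothing else beyond (P1) and (P2). It therefore suffices to verify these two properties with $W=W(\frac1{\Gamma+1},\Gamma)$.

Fix $i\in\calN$. A path without faulty agents carries the true input of its first agent. Hence $\calF$ is plausible, and $v^\calF=v$ on $R_i(\calF)$. For a plausible $B$, let $S_B=R_i(B\cup\calF)$. An agent outside $S_B$ with an edge into $S_B$ belongs to $B\cup\calF$, so $S_B$ is $\calF$-shielded. Each agent of $S_B$ has a path to $i$ that avoids both $B$ and $\calF$, so $v^B=v$ on $S_B$. Consequently $\mu_i(B,\calF)$ and $\mu_i(\calF,B)$ both equal the true average of $v$ over $S_B$.

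Now take $v=g$. By the definition of $\sigma_i$,
\[
\min_B\mu_i(B,\calF)\ \le\ s_i\ \le\ \max_{B'}\mu_i(\calF,B').
\]
Both bounds are averages of at least $\Gamma$ non-faulty subgradients. So $s_i$ lies between the average of the $\Gamma$ smallest and the average of the $\Gamma$ largest entries of $g$. Uniform weights on $\Gamma$ agents belong to $W$, which proves (P1).

Next, $U_i(v)\le v_{(m)}$ because $\calF$ is plausible. If $B$ attains the minimum defining $U_i(v)$, then $v\le U_i(v)$ on the shielded set $S_B$, which contains $i$. Any two $\calF$-shielded sets intersect. These are the facts used in the proof of Lemma~\ref{P2}, with shielded sets in place of isolable sets, and (P2) follows. \eproof
\end{proof}

\subsection{Optimality of the Number of Weights}

\begin{theorem}\label{converse}
Suppose a deterministic algorithm on $G$ achieves, for each faulty set of size at most $f$, some pair of parameters, which may depend on that set. Then Assumption~\ref{a2} holds. Moreover, if the algorithm achieves $(\beta,\gamma)$ with faulty set $\calF$ and $\beta>0$, then $\gamma\le\Gamma(\calF)$.
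\end{theorem}
\begin{proof}
Fix $\calF$ and an $\calF$-shielded set $S$. Let $B$ be the set of agents outside $S\cup\calF$ with an edge into $S$, so that $|B|\le f$. In execution $E$, the faulty set is $\calF$, the agents of $S$ hold $h^-$, and the other non-faulty agents hold $h^+$. In execution $E_S$, the faulty set is $B$ and all other agents hold $h^-$.

On the edges into $S$, the agents of $\calF$ send in $E$ what they send in $E_S$, and the agents of $B$ send in $E_S$ what they send in $E$. This is well defined round by round, because $B\cap\calF=\emptyset$. By induction, each agent of $S$ has the same state in both executions. In $E_S$ the only valid output is $-1$. So the estimates of $S$ tend to $-1$ in $E$ as well.

If $\gamma>|S|$, every vector in $W(\beta,\gamma)$ puts weight at least $\beta$ outside $S$. Every valid output in $E$ is then at least $2\beta-1>-1$, a contradiction. Hence $\gamma\le\Gamma(\calF)$.

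Finally, suppose $S'$ is an $\calF$-shielded set disjoint from $S$. Its agents hold $h^+$ in $E$. Add a third execution $E_{S'}$, defined like $E_S$ with $S'$ and $h^+$ in place of $S$ and $h^-$. The two prescriptions for $\calF$ in $E$ concern different edges, so they are compatible. In $E$ the estimates of $S$ now tend to $-1$ and those of $S'$ tend to $+1$. This violates agreement, so Assumption~\ref{a2} holds. \eproof
\end{proof}

Thus $\Gamma(\calF)$ is the largest achievable $\gamma$ on every network where the problem is solvable. Algorithm 2 attains it for all faulty sets at once, with a weight within a factor $1+1/\Gamma(\calF)$ of the trivial limit $1/\Gamma(\calF)$.

In the graph of Theorem~\ref{lower}, the set $C$ is $A$-shielded and has $\gamma$ agents. So Assumption~\ref{a1} alone does not allow a larger $\gamma$ in Theorem~\ref{main}, for any deterministic algorithm. On particular networks, however, $\Gamma(\calF)$ is much larger than the smallest source component.

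\begin{example}
Let $n\ge6f+2$, and let $K$ be a complete subgraph on $3f+1$ agents. Each agent outside $K$ has incoming edges from all other agents. Each agent of $K$ has exactly one incoming neighbor outside $K$, and these neighbors are distinct.

Every isolable set contains all but at most $f$ agents of $K-\calF$, so Assumption~\ref{a1} holds with $\gamma=f+1$. The set $K-\calF$ is itself isolable, so the assumption fails for $\gamma>3f+1$. On the other hand, deleting at most $2f$ agents spares one of the $3f+1$ disjoint edges into $K$ and leaves a strongly connected graph. Hence $\Gamma(\calF)=m-f$, as on a complete graph.
\end{example}

\section{Discussion}

Under the hypothesis of \cite[Theorem 2]{SV4}, the best weight that anonymous agents can guarantee is exactly $1/(2\gamma-4)$ when $\gamma\ge6$. It does not depend on the size of the network, its degrees or its number of reduced graphs, and it is attained with a constant number of scalars per message. With identifiers and a known topology, $\gamma$ can be raised to $\Gamma(\calF)$ and no further.

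Theorem~\ref{lower} is a worst-case statement over networks, and it concerns deterministic agents that send one message to all their neighbors. We have not determined the best anonymous guarantee on each individual network, nor the exact anonymous weight for $\gamma\le5$. We also leave open whether identifiers or randomization allow a weight of $(1-o(1))/\gamma$ under Assumption~\ref{a1} with polynomial communication.

\end{document}
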